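# Redundancy in Set Unification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set unification algorithms are non-deterministic, and many of their answers are instances of other answers. We determine how much of this redundancy can be removed by an algorithm whose branches take polynomial time. For general $(Ab)(C\ell)$ problems with $n$ occurrences of the element insertion constructor, $((2/e+o(1))\,n/\ln n)^n$ answers always suffice and are sometimes necessary. Our main result is that, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, every such algorithm returns $((2/e-o(1))\,n/\ln n)^n$ distinct answers on infinitely many problems that have a *single* most general unifier. For algorithms with polynomial advice, the assumption is also necessary. Under the same assumption we obtain lower bounds for systems of flat equations and for commutative unification. We also prove that an algorithm with polynomial branches returning only maximally general unifiers exists if and only if $\mathrm{NP}=\mathrm{coNP}$. Counting these unifiers is $\#{\cdot}\mathrm{coNP}$-complete, under reductions that discard low-order bits.

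**Keywords:** Unification Theory, Set Unification, Minimality, Lower Bounds.

## 1 Introduction

An equation between sets usually has several independent solutions. For instance, $\{X,Y\}$ and $\{a,b\}$ can be made equal in two ways. A set unification algorithm therefore branches, and returns one unifier on each successful branch. In a logic programming language, each answer starts a new attempt to solve the remaining goals. An answer that is an instance of another one causes useless work.

Dovier, Pontelli, and Rossi (2006) survey two properties that have been sought for these algorithms. The first is that each branch should take polynomial time. The second is *minimality*: no answer should be an instance of another. For their own algorithm they give a rough bound of $O(2^{n^2\lg n})$ answers. They observe that it produces redundant unifiers, and that it can be implemented with polynomial branches.

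In this paper we show that, unless the polynomial hierarchy collapses, the two properties are incompatible. Indeed, for every algorithm with polynomial branches, the worst case on problems that need only one answer is essentially as bad as the worst case on all problems.

### 1.1 Results

Let $n$ count the occurrences of the insertion constructor $\{\cdot\mid\cdot\}$. Let $q=1$ if set terms may have variable tails, and $q=0$ otherwise. Put
$$M_q(n)=\left(\frac{(q+1)\,n}{e\ln n}\right)^{n}.$$

- The largest minimal complete set of unifiers has size $2^{\pm o(n)}M_q(n)$. An algorithm with polynomial branches meets this bound (Theorem 1).
- Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, every algorithm with polynomial branches returns, for infinitely many $n$, at least $2^{-o(n)}M_q(n)$ redundant unifiers on a problem with one most general unifier (Theorem 3). This is the main result.
- A minimal algorithm with polynomial branches exists if and only if $\mathrm{UP}=\mathrm{coNP}$. If repeated answers are tolerated, the condition becomes $\mathrm{NP}=\mathrm{coNP}$ (Theorem 2).

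The inclusion $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ would collapse the polynomial hierarchy to its third level (Yap 1983).

### 1.2 Unification Algorithms

Arenas-Sánchez and Dovier (1997) studied minimality for set unification, and gave an algorithm that is minimal on a collection of benchmark problems. Stolzenburg (1999) also obtained minimality for large classes of problems. Theorems 2 and 3 give the obstacle to extending such results to all problems, even approximately.

Algorithms with polynomial branches were given by Dantsin and Voronkov (1999) and by Aliffi et al. (1999). As far as we recall, the order of magnitude $2^{O(n\log n)}$ for the number of unifiers already appears in the work of Dantsin and Voronkov. In Theorem 1 we claim novelty only for the exact constants, which show that Theorem 3 is tight.

### 1.3 Overall Structure of the Paper

Section 2 fixes the definitions, and Section 3 presents three examples used later. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 deals with counting, and Section 7 with other theories. Related work and conclusions are in Sections 8 and 9. The longer proofs are in Appendix A.

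## 2 Set Terms and Unification Algorithms

### 2.1 Language and Semantics

The signature consists of $\{\cdot\mid\cdot\}$ and of *free* symbols. The latter include $\emptyset$, infinitely many other constants, and a pairing symbol from which we build tuples. The theory consists of the identities
$$(Ab)\ \ \{X\mid\{X\mid Z\}\}\approx\{X\mid Z\},\qquad (C\ell)\ \ \{X\mid\{Y\mid Z\}\}\approx\{Y\mid\{X\mid Z\}\}.$$
We write $=$ for equality modulo the theory and $\doteq$ for an equation to be solved.

Every term has the form $\{t_1,\dots,t_m\mid k\}$, where $m\ge0$ and $k$ is a variable or has a free head symbol. The $t_i$ are its *elements* and $k$ is its *kernel*. The kernel $\emptyset$ is not written.

We use the standard description of equality in this theory. Two terms are equal if and only if they have the same set of elements and equal kernels. Two kernels are equal if and only if they are the same variable, or have the same head and equal arguments. Thus equality can be tested bottom-up in polynomial time, also for terms given as directed acyclic graphs (dags). In particular,
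$$\{x,y\}=\{x',y'\}\iff (x=x'\wedge y=y')\vee(x=y'\wedge y=x').\tag{1}$$

A *problem* is a finite system of equations. Using tuples, it can be written as one equation with the same number of insertions. Adapting the classification of Dovier et al. (2006), we distinguish three classes:

- $\mathsf{nested}(1)$ contains all problems;
- $\mathsf{nested}(0)$ contains those in which every insertion term has kernel $\emptyset$;
- $\mathsf{flat}(0)$ contains those in which each side of each equation is a term $\{u_1,\dots,u_m\}$ whose elements are variables or constants.

Substitutions are compared on the variables of the problem. We write $\theta\le\sigma$ if $\sigma=\theta\lambda$ on these variables for some $\lambda$. Two unifiers are *equivalent* if each is an instance of the other. A unifier $\sigma$ is *maximally general* (an *mgu*) if every unifier $\theta\le\sigma$ is equivalent to it.

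A set of unifiers is *complete* if every unifier is an instance of one of its members. We denote by $\mu(\mathcal E)$ the size of a minimal complete set for $\mathcal E$, that is, the number of mgus up to equivalence. The problem is *unitary* if $\mu(\mathcal E)=1$.

### 2.2 Which Kind of Algorithm

**Definition 1.** A *unification algorithm* is a non-deterministic machine each of whose branches fails or returns a unifier, written as a dag, so that the answers form a complete set. It is

- *branch-polynomial* if every branch takes time polynomial in the input length;
- *irredundant* if every answer is an mgu;
- *minimal* if it is irredundant and distinct branches return inequivalent answers.

A *non-uniform* algorithm also receives a polynomially long advice string that depends only on the input length.

No restriction is placed on the rules, the strategy, or the pruning tests used within a branch.

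## 3 Examples

In the first two examples $N$ is large, $k=\lfloor N/\ln N\rfloor$, and $m=N-k$. Both equations have $N$ insertions, and all their unifiers are ground.

**Surjections ($q=0$).** The unifiers of
$$\{X_1,\dots,X_m\}\doteq\{a_1,\dots,a_k\}\tag{2}$$
are the surjections from $m$ variables to $k$ constants. The fraction of maps that are not onto is at most $ke^{-m/k}\le e/\ln N$. Hence there are at least $k^m/2$ unifiers.

**Choices with a remainder ($q=1$).** Consider
$$(Z,\{X_1\mid Y_1\},\dots,\{X_m\mid Y_m\})\doteq(\{a_1,\dots,a_k\},Z,\dots,Z).\tag{3}$$
Each $X_i$ is some $a_j$, and $Y_i$ is either $Z$ or $Z$ without $a_j$. There are $(2k)^m$ unifiers.

Since
$$\tfrac mN\ln((q+1)k)=\ln N-\ln\ln N+\ln(q+1)-1+o(1),$$
each example has at least $2^{-o(N)}M_q(N)$ unifiers.

**Truth values that may coincide.** The system
$$\{X,Y\}\doteq\{T,F\},\qquad \{X,F\}\doteq\{T,F\}$$
in four variables has the mgu $[X/T,Y/F]$. The unifier that identifies all four variables is redundant. If we add the contradictory requirement $\{Y,F\}\doteq\{T,F\}$, that unifier becomes the only mgu. Thus an algorithm may discard it only when the Boolean constraints are satisfiable. Our main lower bound binds $T$ and $F$ to the two sides of (2) or (3), so that they can coincide in very many ways.

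## 4 The Number of Unifiers

### 4.1 Unification Algorithm

Let $v_i\equiv\{e_i\mid r_i\}$, for $1\le i\le n$, be the occurrences of insertion terms in $\mathcal E$.

**Definition 2.** The *profile* of a unifier $\sigma$ is the pair $(\pi,J)$, where $\pi$ partitions $\{1,\dots,n\}$ according to the value of $e_i\sigma$, and $J=\{i: v_i\sigma=r_i\sigma\}$.

Thus $i\in J$ means that $e_i\sigma$ is already an element of $r_i\sigma$. Instantiating a unifier can only coarsen $\pi$ and enlarge $J$. In particular, equivalent unifiers have the same profile.

The algorithm `profile_unify` has five steps. Only the first is non-deterministic.

1. **Guess.** Choose a partition $\pi$ of $\{1,\dots,n\}$ and a subset $J$, using one branch for each pair $P=(\pi,J)$.

2. **Graph.** Take the subterms of $\mathcal E$ as nodes. Join $v_i$ and $r_i$ by an edge labeled with the block of $i$. Join by unlabeled edges the two sides of each equation, and $e_i$ and $e_j$ whenever $i,j$ are in one block. Then repeat the following until nothing changes. If two nodes with free heads lie in one connected component, fail if the heads differ, and otherwise join their corresponding arguments by unlabeled edges.

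3. **Elements.** For each node $w$ and each label $b$ in its component, take a shortest path from $w$ to an endpoint of an edge labeled $b$. Let that edge be the $i$-th one. Put $b$ in $D(w)$ if the endpoint is $v_i$, or if it is $r_i$ and $i\in J$.

4. **Terms.** For a node $w$ in a component $C$, define recursively
$$\tau(w)=\{\,\tau(e_{\min b}):b\in D(w)\ \mid\ \kappa_C\,\}.$$
If $C$ has a node with a free head, fix one such node $f(z_1,\dots,z_h)$ and let $\kappa_C=f(\tau(z_1),\dots,\tau(z_h))$. Otherwise $\kappa_C$ is a new variable $N_C$. Fail if the recursion is cyclic. Let $\theta_P$ map each variable $X$ of $\mathcal E$ to $\tau(X)$.

5. **Check.** Return $\theta_P$ if it is a unifier with profile $P$, and fail otherwise.

With terms represented as dags, each step takes polynomial time.

### 4.2 Results for the Algorithm

**Lemma 1.** *If a unifier $\sigma$ has profile $P$, then steps 2–4 succeed on $P$, and $\theta_P$ is a unifier with $\theta_P\le\sigma$.*

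The proof is in Appendix A.1. Let $B_n$ be the number of partitions of an $n$-element set.

**Theorem 1.** *Let $q\in\{0,1\}$. The procedure `profile_unify` is a branch-polynomial unification algorithm. On a $\mathsf{nested}(q)$ problem with $n$ insertions it has at most $(q+1)^nB_n$ successful branches. The maximum of $\mu$ over these problems is $2^{\pm o(n)}M_q(n)$.*

*Proof.* Given a unifier with profile $P$, replace it by $\theta_P$, and repeat. Each replacement can only refine the partition and shrink $J$, so the profile stabilizes. At that point step 5 succeeds, with an answer more general than the original unifier. Hence the algorithm is complete.

There are $2^nB_n$ guesses. If $q=0$, the partition of a profile determines $J$, since the elements of $r_i\sigma$ are the $e_j\sigma$ listed in $r_i$. Finally,
$$\tfrac1n\ln B_n=\ln n-\ln\ln n-1+o(1)$$
(de Bruijn 1958). Thus $(q+1)^nB_n\le2^{o(n)}M_q(n)$, and (2) and (3) give the matching lower bound. ∎

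Call $P$ *good* if its branch succeeds and $\theta_P$ is an mgu.

**Lemma 2.** *The answers $\theta_P$ for good $P$ are pairwise inequivalent and form a minimal complete set. Deciding whether $P$ is good for $\mathcal E$ is in $\mathrm{coNP}$.*

*Proof.* Different branches return different profiles, hence inequivalent answers. By completeness, every mgu is equivalent to an answer. Also by completeness, an answer $\theta_P$ is not an mgu exactly when $\theta_Q\le\theta_P$ for some successful $Q\ne P$.

It remains to see that $\theta_Q\le\theta_P$ is in NP. Replace the variables in the range of $\theta_P$ by new constants, and equate the images of each variable under the two substitutions. Naming each dag node by a new variable gives a problem of polynomial size. It is solvable if and only if $\theta_Q\le\theta_P$, and solvability is in NP by Theorem 1. ∎

## 5 Unavoidable Redundancy

### 5.1 Encoding Circuits

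Let $\varphi$ be a Boolean circuit over $\wedge$ and $\neg$, with at most $\ell$ nodes including inputs. The system $\mathcal G_\varphi$ has variables $T$ and $F$, a variable $X_g$ for each node $g$, and auxiliary variables $X'_g,X''_g$ where needed.

| Node | Equations |
|---|---|
| input $g$ | $\{X_g,X'_g\}\doteq\{T,F\}$ |
| $g=\neg h$ | $\{X_g,X_h\}\doteq\{T,F\}$ |
| $g=h_1\wedge h_2$ | $\{X_g,X'_g\}\doteq\{X_{h_1},X_{h_2}\}$ and $\{X_g,X''_g\}\doteq\{X'_g,F\}$ |
| output $g$ (in addition) | $\{X_g,F\}\doteq\{T,F\}$ |

This is a $\mathsf{flat}(0)$ problem with at most $8\ell+4$ insertions.

For an input assignment $\alpha$, let $\theta_\alpha$ fix $T$ and $F$ and map the other variables to $T$ (true) or $F$ (false) as follows. The variable $X_g$ receives the value of $g$. At an input, $X'_g$ receives the opposite value. At an $\wedge$-gate, $X'_g$ and $X''_g$ receive the disjunction and the exclusive or of the arguments.

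Call a substitution $\sigma$ *collapsed* if $T\sigma=F\sigma$.

**Lemma 3.** *A collapsed $\sigma$ unifies $\mathcal G_\varphi$ if and only if it gives all variables the same value. A non-collapsed $\sigma$ unifies $\mathcal G_\varphi$ if and only if $\sigma=\theta_\alpha\sigma$ for some $\alpha$ satisfying $\varphi$.*

*Proof.* By (1) and induction along the circuit, a unifier maps every variable to $T\sigma$ or $F\sigma$. This gives the first claim.

If $T\sigma\ne F\sigma$, read these values as 1 and 0. The first two rows express negation. At an $\wedge$-gate, the first equation makes $(X_g,X'_g)$ a permutation of the arguments. The second has exactly the solutions
$$(X_g,X'_g,X''_g)\in\{(0,0,0),\,(0,1,1),\,(1,1,0)\}.$$
The last row forces the output to be 1. ∎

Now let $s\ne t$ be terms sharing no variable with $\mathcal G_\varphi$, and put
$$\mathcal G_\varphi[s,t]=\mathcal G_\varphi\cup\{T\doteq s,\ F\doteq t\}.$$
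Let $\theta'_\alpha=\theta_\alpha[T/s,F/t]$, which leaves the variables of $s$ and $t$ unchanged. For a unifier $\sigma$ of $s\doteq t$, let $\hat\sigma$ extend $\sigma$ by mapping every variable of $\mathcal G_\varphi$ to $s\sigma$.

**Lemma 4.**

*(a) If $\varphi$ is unsatisfiable, then $\mathcal G_\varphi$ is unitary and all its unifiers are collapsed. The unifiers of $\mathcal G_\varphi[s,t]$ are exactly the $\hat\sigma$.*

*(b) If $\varphi$ is satisfiable, the $\theta_\alpha$ with $\alpha$ satisfying $\varphi$ form a minimal complete set for $\mathcal G_\varphi$. Every collapsed unifier is a proper instance of each of them. The same holds for the $\theta'_\alpha$ and $\mathcal G_\varphi[s,t]$.*

*Proof.* Part (a) is immediate from Lemma 3.

For (b), the listed substitutions are non-collapsed unifiers. A collapsed unifier $\sigma$ satisfies $\sigma=\theta_\alpha\sigma$ for every $\alpha$, and any other unifier does so for some satisfying $\alpha$. If also $T\sigma=s\sigma$ and $F\sigma=t\sigma$, this gives $\sigma=\theta'_\alpha\sigma$. Instances of collapsed unifiers are collapsed, so a collapsed unifier is not equivalent to a listed one.

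Finally, suppose two assignments differ at an input $g$. One of the two substitutions identifies $X_g$ with $T$ but not with $F$, and the other does the reverse. So they are incomparable. ∎

### 5.2 Minimal Algorithms

Recall that UP consists of the languages accepted by NP machines with at most one accepting branch.

**Theorem 2.** *An irredundant branch-polynomial algorithm exists if and only if $\mathrm{NP}=\mathrm{coNP}$. A minimal one exists if and only if $\mathrm{UP}=\mathrm{coNP}$. Both conditions remain necessary for algorithms that handle only $\mathsf{flat}(0)$ problems.*

*Proof.* For sufficiency, run `profile_unify` and return $\theta_P$ only after an NP machine, respectively a UP machine, has verified that $P$ is good (Lemma 2).

For necessity, run the algorithm on $\mathcal G_\varphi$ and accept when the answer is collapsed. By Lemma 4, an irredundant algorithm has an accepting branch exactly when $\varphi$ is unsatisfiable. Hence $\mathrm{coNP}\subseteq\mathrm{NP}$. A minimal algorithm then has exactly one accepting branch, because $\mathcal G_\varphi$ is unitary. Hence $\mathrm{coNP}\subseteq\mathrm{UP}$. Each inclusion implies the corresponding equality. ∎

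### 5.3 Redundancy for the nested(q) Class

Let $U_\ell$ be the set of unsatisfiable circuits with at most $\ell$ nodes. Let $S_\ell$ be the set of circuits with at most $\ell$ nodes and exactly one satisfying assignment.

**Lemma 5.** *Let $p$ be a polynomial. Suppose that for all large $\ell$ there is a distribution on non-deterministic circuits $K$ of size at most $p(\ell)$ such that*
$$\Pr[K\text{ accepts }\varphi]-\Pr[K\text{ accepts }\psi]\ge 1/p(\ell)\qquad\text{for all }\varphi\in U_\ell,\ \psi\in S_\ell .$$
*Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

The proof uses standard techniques and is in Appendix A.2. The next lemma turns necessary answers to one problem into redundant answers to another.

**Lemma 6.** *Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. For each large $\ell$, let $s_\ell\ne t_\ell$ be terms of size polynomial in $\ell$. Suppose that the unifiers of $s_\ell\doteq t_\ell$ form a finite non-empty set $\Gamma_\ell$ of ground substitutions of polynomial size. Let $A$ be a possibly non-uniform unification algorithm whose branches with ground answers take polynomial time.*

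*Then for infinitely many $\ell$ there is $\psi\in S_\ell$ such that, on the unitary problem $\mathcal G_\psi[s_\ell,t_\ell]$, the algorithm returns $\hat\sigma$ for at least half of the $\sigma\in\Gamma_\ell$.*

*Proof.* The problem is unitary by Lemma 4(b).

For $\sigma\in\Gamma_\ell$, let $K_\sigma$ accept $\varphi$ if some branch of $A$ on $\mathcal G_\varphi[s_\ell,t_\ell]$ returns a substitution equal to $\hat\sigma$. This is a non-deterministic circuit of polynomial size. It contains $s_\ell$, $t_\ell$, $\sigma$, and the advice; it guesses a branch and tests equality.

If $\varphi\in U_\ell$, the unifiers of the problem are exactly the $\hat\sigma$, by Lemma 4(a). They are ground, so a complete set contains all of them. Hence every $K_\sigma$ accepts $\varphi$.

If the conclusion fails, then for all large $\ell$ each $\psi\in S_\ell$ is accepted by fewer than half of the $K_\sigma$. Lemma 5, applied with $\sigma$ uniform in $\Gamma_\ell$, contradicts the assumption. ∎

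**Theorem 3.** *Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, and let $q\in\{0,1\}$. Let $A$ be a possibly non-uniform branch-polynomial algorithm for $\mathsf{nested}(q)$. For infinitely many $n$ there is a unitary $\mathsf{nested}(q)$ problem, with $n$ insertions and $O(n)$ symbols, on which $A$ returns at least*
$$\left(\frac{q+1-o(1)}{e}\cdot\frac{n}{\ln n}\right)^{n}$$
*distinct ground unifiers. None of them is an mgu.*

*Proof.* Apply Lemma 6 to (2) if $q=0$ and to (3) if $q=1$, with $N=\ell^2$. All problems used in its proof are then in $\mathsf{nested}(q)$.

The resulting unitary problem has $n$ insertions, where $N\le n\le N+8\sqrt N+4$. On it, $A$ returns at least $2^{-o(N)}M_q(N)$ collapsed ground unifiers. By Lemma 4(b), none is an mgu. The bound follows because
$$\ln M_q(n)-\ln M_q(N)=O(\sqrt n\log n).\qquad∎$$

By Theorem 1, the constant $(q+1)/e$ cannot be increased. For non-uniform algorithms the assumption cannot be weakened either.

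**Corollary 1.** *For $q\in\{0,1\}$ and non-uniform branch-polynomial algorithms for $\mathsf{nested}(q)$, the following are equivalent.*

1. *For some $c>1$, some algorithm returns at most $c^{-n}M_q(n)$ inequivalent answers on every unitary problem with $n$ insertions, for all large $n$.*
2. $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.
3. *Some algorithm is irredundant.*

*Proof.* Theorem 3 gives $1\Rightarrow2$. For $2\Rightarrow3$, verify goodness as in Theorem 2, now using advice. The implication $3\Rightarrow1$ is trivial. ∎

### 5.4 Redundancy for the flat(0) Class

For $q=0$, Theorem 3 uses only sets of sets of constants. This second level is necessary, but a large amount of redundancy persists without it.

**Theorem 4.** *Let $0<\varepsilon<1$, and consider $\mathsf{flat}(0)$ problems with $n$ insertions.*

*(a) Some branch-polynomial algorithm returns at most $n^{\varepsilon n}\mu(\mathcal E)$ answers on every problem $\mathcal E$.*

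*(b) Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, every branch-polynomial algorithm returns, for infinitely many $n$, at least $2^{n^{1-\varepsilon}}$ inequivalent answers on some unitary problem.*

The proof is in Appendix A.3.

### 5.5 Summary of Results

Table 1 collects the bounds. The entries $M_q(n)$ hold up to a factor $2^{o(n)}$. The last column assumes $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$ and holds for infinitely many $n$.

| Class | Largest $\mu$ | Achievable on unitary problems | Unavoidable on unitary problems |
|---|---|---|---|
| $\mathsf{flat}(0)$ | $M_0(n)$ | $n^{\varepsilon n}$ | $2^{n^{1-\varepsilon}}$ |
| $\mathsf{nested}(0)$ | $M_0(n)$ | $M_0(n)$ | $M_0(n)$ |
| $\mathsf{nested}(1)$ | $M_1(n)$ | $M_1(n)$ | $M_1(n)$ |

*Table 1. Numbers of mgus, and numbers of answers of branch-polynomial algorithms.*

## 6 Counting the Unifiers

A function $f$ is in $\#{\cdot}\mathrm{coNP}$ if $f(w)$ counts the strings $x$, of a length polynomial in $|w|$, for which $(w,x)$ lies in a fixed coNP relation.

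**Theorem 5.** *The function $\mu$ is in $\#{\cdot}\mathrm{coNP}$. For every $f\in\#{\cdot}\mathrm{coNP}$, one can compute from $w$ in polynomial time a problem $\mathcal E_w$ and an integer $k$ such that*
$$f(w)=\lfloor\mu(\mathcal E_w)/2^k\rfloor .$$
*Moreover, $\mu\notin\#\mathrm P$ unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

*Proof.* Membership follows from Lemma 2.

From $w$, compute a circuit $\varphi(x,y)$ such that $f(w)$ counts the $x$ for which no $y$ satisfies $\varphi$. Let $k$ be the number of inputs plus one. Take
$$s=(\{Y_1,Z_1\},\dots,\{Y_k,Z_k\}),\qquad t=(\{a,b\},\dots,\{a,b\}).$$
The equation $s\doteq t$ has exactly $2^k$ unifiers, all ground. Form $\mathcal E_w$ by adding to $\mathcal G_\varphi[s,t]$, for each input $g$ belonging to $x$, the equation
$$\{(X_g,V_g),(X'_g,V'_g)\}\doteq\{(T,a),(F,b)\},$$
where $V_g,V'_g$ are new variables.

By (1), this equation says that $(X_g,V_g,X'_g,V'_g)$ equals $(T,a,F,b)$ or $(F,b,T,a)$. The values of the $V_g$ therefore record a string $x$, even in a collapsed unifier. Unifiers that record different strings are incomparable.

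Fix $x$. By Lemma 3, the unifiers recording $x$ are the extensions of the $2^k$ substitutions $\hat\sigma$ and of the instances of those $\theta'_{x,y}$ with $\varphi(x,y)=1$. If there is no such $y$, they include $2^k$ mgus. Otherwise, by Lemma 4(b), they include one mgu for each such $y$. Hence
$$\mu(\mathcal E_w)=2^kf(w)+|\{(x,y):\varphi(x,y)=1\}|,$$
and the last term is at most $2^{k-1}$.

For the final claim, let $x$ be empty. Then $\mu=2^k$ if $\varphi$ is unsatisfiable, and $\mu\le2^{k-1}$ otherwise. For a $\#\mathrm P$ function, there is an Arthur–Merlin protocol accepting values at least $L$ and rejecting values at most $L/2$ (Goldwasser and Sipser 1986). Thus $\mu\in\#\mathrm P$ gives $\mathrm{coNP}\subseteq\mathrm{AM}\subseteq\mathrm{NP/poly}$. ∎

## 7 Other Equational Theories

Lemmas 3, 4, and 6 and the hardness argument of Theorem 5 use only property (1), free constants and tuples, and a polynomial equality test for dags. These are available for a commutative symbol $*$, reading $\{x,y\}$ as $x*y$. They are also available in general $ACI1$ unification, where $\cup$ is associative, commutative, and idempotent with unit $\emptyset$. There we read $\{x,y\}$ as $\{x\}\cup\{y\}$, with $\{\cdot\}$ free.

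**Theorem 6.** *Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, and let $\varepsilon>0$.*

*(a) Every branch-polynomial algorithm for general commutative unification returns, for infinitely many $n$, at least $2^{n-n^\varepsilon}$ distinct ground unifiers on a unitary problem with $n$ occurrences of $*$.*

*(b) Every general $ACI1$ algorithm whose branches with ground answers take polynomial time returns, for infinitely many $n$, $2^{\Omega(n^2)}$ distinct ground unifiers on a unitary problem with $n$ symbols.*

*(c) For neither theory is $\mu$ in $\#\mathrm P$.*

*Proof.* For (a), let $N=\ell^c$ with an integer $c>1/\varepsilon$. Apply Lemma 6 to
$$(Z,\,X_1*Y_1,\dots,X_{N-1}*Y_{N-1})\doteq(a*b,\,Z,\dots,Z),$$
which has $2^{N-1}$ unifiers, all ground. The resulting problem has $N\le n\le N+4\ell+2$, so $N-2\ge n-n^\varepsilon$ for large $\ell$.

For (b), use $Y_1\cup\dots\cup Y_\ell\doteq\{a_1,\dots,a_\ell\}$. It has $(2^\ell-1)^\ell$ unifiers, all ground, and the resulting problem has $\Theta(\ell)$ symbols.

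Part (c) is proved as in Theorem 5. ∎

Part (a) is tight up to the term $n^\varepsilon$. The naive algorithm guesses, for each occurrence of $*$, whether to swap its arguments, and then unifies syntactically. It has $2^n$ branches.

## 8 Related Work

**Encodings of satisfiability.** The system $\mathcal G_\varphi$ adapts the NP-hardness proof of Dovier et al. (1996), reproduced in Section 4.4 of Dovier et al. (2006). In that proof the truth values are distinct ground terms. Here they are unifiable terms. The collapsed unifiers play the role of the saturated models of Eiter and Gottlob (1995).

**Guessing identifications.** Guessing which subterms become equal, as in the first step of our algorithm, is a familiar device. It is used, for example, in the combination method of Baader and Schulz (1996).

**Description logics.** The closest result to Theorem 2 that we know is due to Baader et al. (2012). They give complexity-theoretic evidence that the NP algorithms for unification in $\mathcal{EL}$ cannot be modified to return exactly the minimal unifiers. Their order is subsumption rather than instantiation. We know of no earlier quantitative bound like Theorem 3.

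**Counting complexity.** Hermann and Kolaitis (1995) proved that counting matchers is $\#\mathrm P$-complete for several theories, including commutativity and $ACI1$. They later proved $\#\mathrm P$-hardness for general unification in Abelian groups (Hermann and Kolaitis 2000). Under our assumption, Theorem 6(c) separates unification from matching for the first two theories. The propositional analogue of Theorem 5 is the $\#{\cdot}\mathrm{coNP}$-completeness of counting minimal models (Durand et al. 2005).

**Instance compression.** The use of the minimax theorem to obtain advice in Appendix A.3 is in the spirit of Drucker (2015).

## 9 Conclusions

We have determined the number of $(Ab)(C\ell)$ unifiers that a branch-polynomial algorithm must return, up to a factor $2^{o(n)}$. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, this number does not decrease when the problem has a single most general unifier. Under that assumption, minimality requires a restricted class of problems or more than polynomial work per branch, such as comparing an answer with those of other branches. For systems of flat equations, the gap between the two bounds of Theorem 4 remains open.

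## Appendix A Proofs

### A.1 Completeness of `profile_unify`

*Proof of Lemma 1.* Let $\sigma$ be a unifier with profile $P=(\pi,J)$.

**The graph.** We show by induction on step 2 that unlabeled edges join nodes with equal $\sigma$-instances. This holds for the initial edges. Labeled edges preserve the kernel of the instance, so all instances in one component have the same kernel. A term with a free head is its own kernel. Hence two such nodes in one component have the same head, and their corresponding arguments have equal instances. This proves the claim and shows that step 2 does not fail.

**The elements.** For a block $b$, let $x_b$ be the common value of $e_i\sigma$ for $i\in b$. Distinct blocks have distinct values. Thus membership of $x_b$ in the instance of a node is unchanged along any edge not labeled $b$.

The shortest path of step 3 has no edge labeled $b$. At its end, $x_b$ is always an element of $v_i\sigma$, and it is an element of $r_i\sigma$ exactly when $i\in J$. Therefore, for $w$ in a component $C$,
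$$D(w)=\{\,b: b\text{ is a label in }C\text{ and }x_b\text{ is an element of }w\sigma\,\}.\tag{4}$$

Delete from $w\sigma$ all elements $x_b$ for which $b$ is a label in $C$. The result is unchanged along every edge, so it depends only on $C$. Call it $\rho_C$. Then
$$w\sigma=\{\,x_b:b\in D(w)\ \mid\ \rho_C\,\}.\tag{5}$$
If $C$ has a node $z$ with a free head, then $\rho_C=z\sigma$, and this is the kernel of $w\sigma$.

**The recursion.** Give variables and constants rank 0. Give any other term a rank one greater than the largest rank among its elements and the arguments of its kernel. Equal terms have equal ranks.

The definition of $\tau(w)$ refers only to nodes whose instances are elements of $w\sigma$ or arguments of its kernel. Ranks therefore decrease, and the recursion is acyclic. Let $\lambda$ map each $N_C$ to $\rho_C$. By (5) and induction on rank, $\tau(w)\lambda=w\sigma$ for every node $w$. Hence $\theta_P\le\sigma$.

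**The substitution is a unifier.** By (4), nodes joined by an unlabeled edge have the same set $D$, and thus the same $\tau$. We show by structural induction that $w\theta_P=\tau(w)$ for every node $w$.

- For a variable, this is the definition.
- For $w\equiv v_i$, with $i$ in the block $b$, (4) gives $D(v_i)=D(r_i)\cup\{b\}$. Also $\tau(e_i)=\tau(e_{\min b})$. Hence $\tau(v_i)=\{\tau(e_i)\mid\tau(r_i)\}$.
- For $w\equiv f(w_1,\dots,w_h)$ with $f$ free, (4) gives $D(w)=\emptyset$. Each $w_j$ is, or is joined by an unlabeled edge to, the argument $z_j$ of step 4. Hence $\tau(w)=f(\tau(w_1),\dots,\tau(w_h))$.

The two sides of each equation are joined by an unlabeled edge, so $\theta_P$ unifies them. ∎

### A.2 Separating Unsatisfiable from Uniquely Satisfiable Circuits

*Proof of Lemma 5.* Let $\beta$ be the midpoint between the least acceptance probability on $U_\ell$ and the greatest on $S_\ell$. Draw $r$ independent circuits from the distribution. For a fixed input, Hoeffding's inequality bounds by $2\exp(-r/(2p(\ell)^2))$ the probability that the accepting fraction deviates from its mean by $1/(2p(\ell))$ or more.

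There are $2^{O(\ell\log\ell)}$ inputs. So for polynomial $r$, some sample has a smaller deviation on all of them. The condition "at least $\beta r$ of the sampled circuits accept" is computed by a non-deterministic circuit $K^*_\ell$ of polynomial size. It accepts all of $U_\ell$ and none of $S_\ell$.

Valiant and Vazirani (1986) give a randomized polynomial-time map on circuits with two properties. It always preserves unsatisfiability. It sends a satisfiable circuit of size $\ell$ to a uniquely satisfiable one with probability $\Omega(1/\ell)$. By a union bound, we can fix polynomially many random strings such that every satisfiable circuit of size at most $\ell$ has at least one uniquely satisfiable image.

Let $\ell'$ be a polynomial bound on the size of the images. A circuit is unsatisfiable if and only if $K^*_{\ell'}$ accepts all its images. This places unsatisfiability in $\mathrm{NP/poly}$. ∎

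### A.3 Bounds for the flat(0) Class

*Proof of Theorem 4(a).* There are at most $n$ variables and constants occurring as elements. Call a partition of them *admissible* if no block contains two constants and the two sides of each equation meet the same blocks.

An admissible $\pi$ defines a unifier $\sigma_\pi$. It sends each variable to the constant in its block, if there is one, and otherwise to a variable chosen for that block. Every unifier $\sigma$ induces an admissible $\pi$ with $\sigma_\pi\le\sigma$. Moreover, $\sigma_\pi\le\sigma_{\pi'}$ if and only if $\pi$ refines $\pi'$. Hence exactly $\mu(\mathcal E)$ admissible partitions are minimal under refinement. Any partition lying between two admissible ones is also admissible.

Let $c=\lceil1/\varepsilon\rceil$. The algorithm guesses an admissible $\pi'$. It fails if some non-empty proper subset of a block, of size at most $c$, can be split off while preserving admissibility. Otherwise it returns $\sigma_{\pi'}$. Each branch takes polynomial time. Every minimal partition passes the test, so the algorithm is complete.

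Suppose $\pi'$ passes, and let $\pi$ be a minimal admissible partition refining it. Every block of $\pi$ of size at most $c$ is a block of $\pi'$, since otherwise it could be split off. Thus $\pi'$ arises from $\pi$ by merging larger blocks, of which there are at most $\varepsilon n$. This leaves at most $n^{\varepsilon n}$ choices for each $\pi$. ∎

*Proof of Theorem 4(b).* Let $A$ be the algorithm. Choose an integer $c$ with $c/(c+1)>1-\varepsilon$, and put $m=\ell^c$.

For circuits $\bar\varphi=(\varphi_1,\dots,\varphi_m)$, let $\mathcal H(\bar\varphi)$ be the union of variable-disjoint copies of the $\mathcal G_{\varphi_i}$, with truth variables $T_i,F_i$. It has between $m$ and $m(8\ell+4)$ insertions. If every $\varphi_i$ is in $S_\ell$, it is unitary by Lemma 4(b). It therefore suffices to show that, for infinitely many $\ell$, some $\bar\varphi\in S_\ell^m$ forces $2^{m-1}$ inequivalent answers. Suppose this fails for all large $\ell$.

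For $I\subseteq\{1,\dots,m\}$, let $R(\bar\varphi,I)$ state that $A$ returns on $\mathcal H(\bar\varphi)$ some answer $\sigma$ with
$$\{i:T_i\sigma=F_i\sigma\}=I.$$
This predicate is in NP. It has two further properties.

1. If $\bar\varphi\in S_\ell^m$, then $R(\bar\varphi,I)$ holds for fewer than half of the sets $I$. Indeed, equivalent answers give the same $I$.
2. If $\varphi_i\in U_\ell$ for $i\in I$ and $\varphi_i\in S_\ell$ for $i\notin I$, then $R(\bar\varphi,I)$ holds. Some unifier collapses exactly the copies in $I$. An answer more general than it collapses no other copy, and it collapses those in $I$ by Lemma 4(a).

Fix distributions $D_U$ on $U_\ell$ and $D_S$ on $S_\ell$. For $0\le j\le m$, choose $I$ uniformly and then choose the $\varphi_i$ independently. Draw $\varphi_i$ from $D_U$ if $i\in I$ and $i\le j$, and from $D_S$ otherwise. Let $p_j$ be the probability of $R(\bar\varphi,I)$.

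The two properties give $p_0<1/2$ and $p_m=1$. Hence $p_j-p_{j-1}\ge1/(2m)$ for some $j$. By averaging, we can fix $I$ and all $\varphi_i$ with $i\ne j$ while keeping this difference. Necessarily $j\in I$. We obtain a non-deterministic circuit $K$ with input $\varphi_j$ such that
$$\Pr_{\varphi\sim D_U}[K\text{ accepts }\varphi]-\Pr_{\psi\sim D_S}[K\text{ accepts }\psi]\ge\frac1{2m}.\tag{6}$$
Its size is bounded by a polynomial in $\ell$ that does not depend on $D_U$ or $D_S$.

Consider the finite zero-sum game in which one player chooses a circuit $K$ within this size bound and the other chooses $(\varphi,\psi)\in U_\ell\times S_\ell$. The payoff is $K(\varphi)-K(\psi)$. The expected payoff against a mixed strategy of the second player depends only on its two marginals. So by (6) the value of the game is at least $1/(2m)$.

By the minimax theorem, a single distribution on circuits achieves this value against every pair. Lemma 5 now gives $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. ∎
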